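\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[bookmarks=true]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Analysis of non-FIFO Planning with Piecewise-Constant Edge Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence and running time bounds of Lee, Yoo, Anstee and Fitch for time-dependent shortest paths with no waiting and no FIFO (first-in-first-out) assumption. The graph has $n$ states, and each edge time is positive and piecewise constant with at most $m$ pieces. If their algorithm converges after $k$ edge transitions, it uses $\mathcal{O}((nm)^{k+2})$ arithmetic operations. On the complete graphs of their analysis, $k$ is at most $K_{\max}$, the rounded-up ratio of the largest to the smallest non-zero number in the edge functions. If every state is within $D$ edges of a goal, then $k\le DK_{\max}$, and this is tight. The proof views the $k$-th iterate as a minimum over at most $n^k$ walks, each of which cuts the time axis into at most $m^k$ intervals. The running time is polynomial when $k$ is bounded. The original claim of polynomial time does not hold without a restriction: the output can have exponential size, and the problem for one departure time is NP-hard.
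\end{abstract}

\section{Introduction}\label{sec:introduction}

A vehicle in an ocean current may be unable to hold its position, and may arrive sooner by leaving later. Planning for it leads to the \emph{time-dependent shortest path} (TDSP) problem without waiting and without the FIFO property. Optimal routes can then contain cycles, whose purpose is to pass time until an edge becomes fast.

Lee, Yoo, Anstee and Fitch~\cite{Lee2019} solve this problem for piecewise-constant edge times by value iteration on functions of the departure time. Their main result has two parts. For complete graphs, the iteration converges within $K_{\max}$ edge transitions~\cite[Theorem~1]{Lee2019}. With $k$ transitions, $n$ states and $m$ pieces per edge, it runs in time $\mathcal{O}((nm)^{k+2})$~\cite[Theorem~2]{Lee2019}. Their proof expands the breakpoint sets into nested unions of truncated set differences, simplifies these by a series of identities, shows that they stabilise, and solves a recurrence for their size.

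In this paper, we prove both parts, for the same algorithm and for positive edge times, by looking at one walk at a time. The $k$-th iterate is the least travel time over walks that are cut off after $k$ edges. Its size is bounded by a product: $n^k$ walks, times $m^k$ choices of one piece per edge. It is exact for large $k$ because a walk that has been cut off is already too slow to matter. No set identities or size recurrences are needed. The argument also supplies a step missing from~\cite{Lee2019}, where convergence of the values is inferred from convergence of the breakpoints, although the values can keep changing long after the breakpoints have settled.

Two statements surrounding these theorems need correction. First, completeness of the graph is described in~\cite{Lee2019} as costing no generality, but the bound $K_{\max}$ fails for sparse graphs. We prove the tight bound $DK_{\max}$ for graphs in which every state is within $D$ edges of a goal. Second, the result is summarised there as a polynomial-time algorithm. This is true for bounded $k$ and false in general, as Proposition~\ref{prop:hard} shows. We do not address the sampling-based planner that~\cite{Lee2019} builds on top of the graph algorithm.

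\subsection{Related work}

The closest work is~\cite{Lee2019}, which is the source of the algorithm and of both bounds. The observation that sufficiently many edges outlast the final breakpoint is the idea of its Lemma~2. Our comparisons refer to the arXiv version, the only proof we have examined. There is a later conference version, and the approach is developed further in~\cite{Lee2020,LeeThesis}.

Our other ingredients are classical. Reading an iterate as an optimum over walks of bounded length goes back to Bellman~\cite{Bellman1958}, and Cooke and Halsey~\cite{Cooke1966} adapted his iteration to time-dependent edges. Using the least edge cost to bound the number of iterations is a standard device for static shortest paths~\cite{Bertsekas1989}. Exact value iteration on piecewise-constant and piecewise-linear functions appears in~\cite{Boyan2000,Feng2004}. Our contribution is to reduce the whole analysis in~\cite{Lee2019} to these ideas and one count.

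For FIFO networks with piecewise-linear edge times, Foschini, Hershberger and Suri~\cite{Foschini2014} obtain a superpolynomial bound on solution size, and polynomial bounds for restricted slopes. Thomas \emph{et al.}~\cite{Thomas2026} obtain solutions of linear size in the safe-interval model, which permits waiting. When waiting is forbidden and edge functions are arbitrary, an optimal route can have infinitely many edges~\cite{Orda1990}. NP-hardness without waiting is also due to Orda and Rom, and Zeitz~\cite{Zeitz2023} gave a simple proof. Proposition~\ref{prop:hard} adapts this known subset-sum approach to the present setting.

\section{Background and Problem Formulation}\label{sec:problem}

\subsection{Time-dependent directed graph}

Let $G=(S,E)$ be a directed graph with $n\ge2$ states. Self-loops are allowed. Write $S_s$ for the set of successors of $s$, and let $S_g$ be a non-empty proper subset of $S$, the \emph{goals}. We assume that every state can reach a goal, since the others can be deleted in advance. An edge $(s,s')$ entered at time $t>0$ takes time $C_{ss'}(t)$, which is positive and finite.

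\subsection{Travel time}

A \emph{walk} $\Gamma=s_0s_1\cdots s_\ell$ follows edges of $G$ and may repeat states. Departing at $t_0=t$, it reaches $s_i$ at time
\[
 t_i=t_{i-1}+C_{s_{i-1}s_i}(t_{i-1}),
\]
and its \emph{travel time} is $T_\Gamma(t)=t_\ell-t$. A \emph{path} is a walk whose last state, and no other, is a goal. Let $T^*_s(t)$ be the infimum of $T_\Gamma(t)$ over paths from $s$.

\subsection{Problem formulation}

A \emph{policy} $\pi$ selects a successor $\pi_s(t)\in S_s$ for each non-goal state $s$ and time $t>0$. It is \emph{optimal} if following it from any $s$ and $t$ leads to a goal in time $T^*_s(t)$.

\begin{problem}[Optimal travel time and policy]\label{prob:policy}
Compute all the functions $T^*_s$ and an optimal policy.
\end{problem}

\noindent This covers both problems posed in~\cite{Lee2019}. For a given departure time, one follows the policy. For a free departure time, one first picks a time at which $T^*_s$ is least, which takes a single scan in the representation below.

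\section{Piecewise-Constant Representation}\label{sec:representation}

\subsection{Edge time functions}

Each $C_{ss'}$ is given by at most $m$ \emph{pieces}, on each of which it is constant. The pieces partition $(0,\infty)$ and have the form $(p,q]$, except that the last is $(p,\infty)$. Their left endpoints are the \emph{breakpoints}. In the notation of~\cite{Lee2019}, $n=|S|$ and $m=|C_m|$.

Let $\delta$ and $\Delta$ be the least and greatest values of the edge functions, and let $H$ be their largest breakpoint. Let $D$ be the least integer such that every state has a path of at most $D$ edges. Set
\begin{equation}\label{eqn:K}
 K=\left\lceil\frac{\max\{H,\,D\Delta\}}{\delta}\right\rceil,
 \qquad
 K_{\max}=\left\lceil\frac{\max C}{\min C}\right\rceil,
\end{equation}
where $C$ is the set of all values and non-zero breakpoints of the edge functions. The second quantity is the bound used in~\cite{Lee2019}. Since $\max C=\max\{H,\Delta\}$ and $\min C\le\delta$, we have $K\le DK_{\max}$. A complete graph has $D=1$.

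\subsection{Value iteration}

The algorithm of~\cite{Lee2019} stores each iterate $T^k_s$ as a sorted list of intervals, called \emph{subdomains}, with one value for each. Let $P^k_s$ be the set of their left endpoints. If $k=0$ or $s$ is a goal, then $T^k_s=0$ and $P^k_s=\{0\}$. For non-goal $s$,
\begin{align}
 T^{k+1}_{ss'}(t)&=C_{ss'}(t)+T^k_{s'}\bigl(t+C_{ss'}(t)\bigr),\label{eqn:edge}\\
 T^{k+1}_s(t)&=\min_{s'\in S_s}T^{k+1}_{ss'}(t).\label{eqn:min}
\end{align}
To form~\eqref{eqn:edge} on a piece of $C_{ss'}$ with value $c$, the list for $T^k_{s'}$ is shifted left by $c$, restricted to that piece, and has $c$ added to its values. To form~\eqref{eqn:min}, the resulting lists are overlaid. The subdomains therefore obey the following rule.

\begin{quote}
(R) Times $t,t'$ share a subdomain of $T^{k+1}_s$ exactly when, for every $s'\in S_s$, they share a piece of $C_{ss'}$, say with value $c$, and $t+c,\,t'+c$ share a subdomain of $T^k_{s'}$.
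\end{quote}

The procedure is restated as Alg.~\ref{alg:vi}. We say that it \emph{converges after $k$ edge transitions} if it returns at loop index $k$. Running times count additions, subtractions and comparisons at unit cost.

\begin{algorithm}[t]
\caption{Value iteration of~\cite{Lee2019}}\label{alg:vi}
\begin{algorithmic}
 \State $T^0_s\gets0$ and $P^0_s\gets\{0\}$ for all $s\in S$
 \For{$k=0,1,2,\dots$}
  \ForAll{$s\in S\setminus S_g$}
   \State Form $T^{k+1}_s$ and $P^{k+1}_s$ by \eqref{eqn:edge}, \eqref{eqn:min} and (R)
   \State $\pi^{k+1}_s\gets\argmin_{s'\in S_s}T^{k+1}_{ss'}$ on each subdomain
  \EndFor
  \If{$P^{k+1}_s=P^k_s$ and $T^{k+1}_s=T^k_s$ for all $s$}
   \State \Return $T^k$ and $\pi^{k+1}$
  \EndIf
 \EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

A \emph{$k$-walk} is a walk that stops at its first goal or after $k$ edges, whichever comes first. The \emph{record} of a walk at departure time $t$ lists the piece in which each of its edges is entered.

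\begin{lemma}[Iterates as walks]\label{lemma:walks}
For every $k$ and $s$:
\begin{enumerate}
 \item[(a)] $T^k_s(t)$ is the minimum of $T_\Gamma(t)$ over $k$-walks $\Gamma$ from $s$;
 \item[(b)] two times share a subdomain of $T^k_s$ exactly when each $k$-walk from $s$ has the same record at both.
\end{enumerate}
\end{lemma}
\begin{proof}
If $k=0$ or $s$ is a goal, the only $k$-walk has no edges and both claims hold. From a non-goal $s$, a $(k+1)$-walk is an edge $(s,s')$ followed by a $k$-walk from $s'$, begun at time $t+C_{ss'}(t)$. The induction step is thus \eqref{eqn:edge}--\eqref{eqn:min} for (a), and (R) for (b).
\end{proof}

\begin{lemma}[Number of subdomains]\label{lemma:count}
$|P^k_s|\le(nm)^k$.
\end{lemma}
\begin{proof}
Fix a $k$-walk and a record $J_1,\dots,J_\ell$, with values $c_1,\dots,c_\ell$. A departure time $t$ produces this record exactly when
\[
 t+c_1+\dots+c_{i-1}\in J_i\qquad(1\le i\le\ell).
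\]
These times form an interval. So the records of one walk cut $(0,\infty)$ into at most $m^k$ intervals. There are at most $n^k$ such walks from $s$, and by Lemma~\ref{lemma:walks}(b), $P^k_s$ consists of the left endpoints of their intervals.
\end{proof}

\begin{theorem}[Convergence]\label{theorem:convergence}
In the setting of Secs.~\ref{sec:problem} and~\ref{sec:representation}, Alg.~\ref{alg:vi} converges after at most $K\le DK_{\max}$ edge transitions and solves Problem~\ref{prob:policy}. On a complete graph it converges after at most $K_{\max}$ edge transitions.
\end{theorem}
\begin{proof}
Every path begins with a $k$-walk, so Lemma~\ref{lemma:walks}(a) gives
\[
 T^k_s(t)\le T^*_s(t)\le D\Delta .
\]
Suppose $k\delta\ge D\Delta$. A $k$-walk either is a path, or has $k$ edges and takes time at least $k\delta$. In both cases it takes at least $T^*_s(t)$, so $T^k=T^*$. In particular, $T^{K+1}=T^K$.

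The $(K+1)$-st edge of a walk is entered after time $K\delta\ge H$, and hence in its last piece, whatever the departure time. That edge cannot make two records differ, so $P^{K+1}=P^K$ by Lemma~\ref{lemma:walks}(b). The algorithm therefore returns at some $k\le K$.

At that point $T^{k+1}=T^k$. By \eqref{eqn:edge}--\eqref{eqn:min}, each step of $\pi^{k+1}$ lowers $T^k$, evaluated at the current state and time, by exactly the duration of the step, which is at least $\delta$. Since $T^k$ is non-negative and vanishes at goals, the policy reaches a goal in time $T^k_s(t)\le T^*_s(t)$. Equality must hold, so both outputs are optimal.
\end{proof}

\begin{theorem}[Time complexity]\label{theorem:complexity}
In the same setting, Alg.~\ref{alg:vi} computes $T^1,\dots,T^k$ and their policies in $\mathcal{O}(n^2(nm)^k)$ operations. If it converges after $k$ edge transitions, the entire run takes
\[
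 \mathcal{O}\bigl(n^2m\,(nm)^k\bigr)\subseteq\mathcal{O}\bigl((nm)^{k+2}\bigr)
\]
operations.
\end{theorem}
\begin{proof}
Let $N_j=\max_s|P^j_s|$, and consider the pass from $T^j$ to $T^{j+1}$. Each of the at most $n^2$ functions~\eqref{eqn:edge} takes $m$ scans of a list of length at most $N_j$. For each $s$, a simultaneous sweep through at most $n$ sorted lists then yields~\eqref{eqn:min} and the policy, at cost $\mathcal{O}(n)$ per subdomain. Including the stopping test, the pass costs $\mathcal{O}(n^2(mN_j+N_{j+1}))$.

By Lemma~\ref{lemma:count}, the costs for $j<k$ are bounded by a geometric series of ratio $nm\ge2$, with sum $\mathcal{O}(n^2(nm)^k)$. If the pass $j=k$ is the last, then $N_{k+1}=N_k$, and it costs $\mathcal{O}(n^2m\,(nm)^k)$.
\end{proof}

\begin{remark}[Polynomial cases]\label{remark:poly}
The two theorems give polynomial time whenever $K$ is bounded. It is in fact enough that $K_0=\lceil D\Delta/\delta\rceil$ be bounded. The proof of Theorem~\ref{theorem:convergence} shows that $T^{K_0}=T^{K_0+1}=T^*$, and its last paragraph uses only equality of successive values. Halting with $\pi^{K_0+1}$ therefore solves Problem~\ref{prob:policy} in $\mathcal{O}(n^2(nm)^{K_0+1})$ operations, wherever the breakpoints lie.
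\end{remark}

\section{Examples}\label{sec:examples}

The first example illustrates the proof. The other two are not needed for it, and establish the corrections stated in Sec.~\ref{sec:introduction}.

\subsection{Two-state graph}

In Examples~2 and~3 of~\cite{Lee2019}, state $s_0$ has a self-loop of duration $1.6$. Its edge to the goal takes $5.1$ until time $3.5$, and $1.2$ afterwards. There are five $4$-walks from $s_0$:
\begin{center}
\begin{tabular}{ll}
\hline
Walk & Travel time\\
\hline
exit at once & $5.1$ if $t\le3.5$, otherwise $1.2$\\
one loop, exit & $6.7$ if $t\le1.9$, otherwise $2.8$\\
two loops, exit & $8.3$ if $t\le0.3$, otherwise $4.4$\\
three loops, exit & $6.0$\\
four loops & $6.4$\\
\hline
\end{tabular}
\end{center}
Their minimum takes the values $5.1$, $4.4$, $2.8$ and $1.2$ on the subdomains with left endpoints $0$, $0.3$, $1.9$ and $3.5$. The one walk that misses the goal never attains it, so this minimum is $T^*_{s_0}$.

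\subsection{Sparse graphs}

Take a chain $s_0s_1\cdots s_D$ with goal $s_D$, in which every edge has the same constant integer time $r\ge1$. Add a self-loop of time $1$ at $s_0$. Then $K_{\max}=r$, while Lemma~\ref{lemma:walks}(a) gives
\[
 T^k_{s_0}(t)=\min\{k,\,Dr\}.
\]
Convergence takes exactly $DK_{\max}$ transitions, so Theorem~\ref{theorem:convergence} is tight for all $D$ and $K_{\max}$. Here $P^k_s=\{0\}$ throughout, which shows that stable subdomains do not imply stable values. Completing the graph with very slow edges preserves the solution, but increases $K_{\max}$.

\subsection{Exponentially many subdomains}

\begin{proposition}[No polynomial bound in general]\label{prop:hard}
Consider instances with $m=2$ and $K_{\max}=n+1$, in which every non-goal state has an edge to every state and only one edge time is non-constant.
\begin{enumerate}
 \item[(a)] For every even $n\ge4$, there is such an instance, of size polynomial in $n$, in which some $T^*_s$ takes at least $2^{n/2-1}-1$ distinct values.
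 \item[(b)] For rational data written in binary, computing $T^*_s(t)$ for given $s$ and $t$ is NP-hard.
\end{enumerate}
\end{proposition}
\begin{proof}
Given positive integers $a_1,\dots,a_r$, put $A=1+\sum_i a_i$. Use states $s_0,\dots,s_r$, $u_1,\dots,u_r$ and a goal $g$, so that $n=2r+2$. For $1\le i\le r$, set
\[
 C_{s_{i-1}s_i}=2,\qquad C_{s_{i-1}u_i}=1,\qquad C_{u_is_i}=1+a_i/A.
\]
The edge $(s_r,g)$ takes $2$ for $t\le2r+1$, and $1$ afterwards. All remaining edges out of non-goal states are \emph{slow}, with time $2r+3$. Thus $K_{\max}=2r+3=n+1$.

For an integer $b$ with $1\le b<A$, depart from $s_0$ at $t_b=1-(b-\frac12)/A>0$. A path without slow edges chooses which $u_i$ to visit. If the corresponding $a_i$ sum to $\sigma$, it reaches $s_r$ at time $2r+1+(\sigma-b+\frac12)/A$. Its travel time is therefore $2r+1+\sigma/A$ if $\sigma\ge b$, and $2r+2+\sigma/A$ otherwise. Both are below $2r+3$, so slow edges are never optimal. It follows that $T^*_{s_0}(t_b)=2r+1+b/A$ exactly when some subset of the $a_i$ sums to $b$.

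Deciding whether such a subset exists is NP-complete~\cite{Karp1972}, which gives (b). With $a_i=2^{i-1}$, every $b$ from $1$ to $2^r-1$ is a subset sum, which gives (a).
\end{proof}

By (a), no algorithm can list the pieces of $T^*$ in polynomial time on all instances. By (b), changing the output format cannot give polynomial time for a prescribed departure unless $\mathrm{P}=\mathrm{NP}$.

\section{Conclusion and Future Work}\label{sec:conclusion}

For positive piecewise-constant edge times, both bounds of~\cite{Lee2019} follow from describing each iterate by its walks. The bound $\mathcal{O}((nm)^{k+2})$ holds whenever every state can reach a goal. The bound $k\le K_{\max}$ holds on complete graphs and becomes $k\le DK_{\max}$ in general. Piecewise constancy alone does not make the problem tractable. It would be useful to identify conditions met by roadmaps in real flow fields that keep the number of subdomains polynomial when $k$ is large.

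\begin{thebibliography}{99}

\bibitem{Bellman1958}
R.~Bellman. On a routing problem. \emph{Quarterly of Applied Mathematics}, 16(1):87--90, 1958.

\bibitem{Bertsekas1989}
D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{Boyan2000}
J.~A. Boyan and M.~L. Littman. Exact solutions to time-dependent MDPs. In \emph{Advances in Neural Information Processing Systems 13}, 2000.

\bibitem{Cooke1966}
K.~L. Cooke and E.~Halsey. The shortest route through a network with time-dependent internodal transit times. \emph{Journal of Mathematical Analysis and Applications}, 14(3):493--498, 1966.

\bibitem{Feng2004}
Z.~Feng, R.~Dearden, N.~Meuleau, and R.~Washington. Dynamic programming for structured continuous Markov decision problems. In \emph{Proc. UAI}, 2004. arXiv:1207.4115.

\bibitem{Foschini2014}
L.~Foschini, J.~Hershberger, and S.~Suri. On the complexity of time-dependent shortest paths. \emph{Algorithmica}, 68(4):1075--1097, 2014.

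\bibitem{Karp1972}
R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{LeeThesis}
J.~J.~H. Lee. \emph{Optimal Path Planning for Autonomous Underwater Gliders in Time-Varying Flow Fields}. PhD thesis, University of Technology Sydney, 2021.

\bibitem{Lee2019}
J.~J.~H. Lee, C.~Yoo, S.~Anstee, and R.~Fitch. Efficient optimal planning in non-FIFO time-dependent flow fields. arXiv:1909.02198, 2019. Conference version in \emph{Proc. IEEE ICRA}, pages 7844--7850, 2023.

\bibitem{Lee2020}
J.~J.~H. Lee, C.~Yoo, S.~Anstee, and R.~Fitch. Hierarchical planning in time-dependent flow fields for marine robots. In \emph{Proc. IEEE ICRA}, pages 885--891, 2020.

\bibitem{Orda1990}
A.~Orda and R.~Rom. Shortest-path and minimum-delay algorithms in networks with time-dependent edge-length. \emph{Journal of the ACM}, 37(3):607--625, 1990.

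\bibitem{Thomas2026}
D.~W. Thomas, S.~E. Shimony, W.~Ruml, E.~Karpas, S.~S. Shperberg, and A.~Coles. Optimal planning in a dynamic world. arXiv:2610.03312, 2026.

\bibitem{Zeitz2023}
T.~Zeitz. NP-hardness of shortest path problems in networks with non-FIFO time-dependent travel times. \emph{Information Processing Letters}, 179:106287, 2023.

\end{thebibliography}

\end{document}
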